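\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\D}[2]{\mathbb{D}(#1\|#2)}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\xb}{\overline{\mathbf{x}}}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\Wz}{W_{Z|X}^{\otimes n}}
\newcommand{\wt}{\operatorname{wt}}

\begin{document}

\title{A Short Proof of the Throughput of Covert Embedding
in Binary-Input Broadcast Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transmitter sends a common message to two receivers over a binary-input
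discrete memoryless channel and, without a key, hides a second message from
one of them. Arumugam and Bloch determined the asymptotic length of the hidden
message when the common rate approaches the capacity of the adversary's
channel, the two inputs induce mutually absolutely continuous outputs, and the
intended receiver has an advantage in relative entropy. We give a short,
self-contained proof of their achievability and converse theorems. One covert
codebook serves all common messages, and one Taylor expansion of a cumulant
generating function gives both its reliability and its resolvability. We state
the theorems with two qualifications and show that neither can be dropped: the
throughput is maximized subject to the advantage condition, and the converse
may exclude a vanishing fraction of the common messages.
\end{abstract}

\section{Introduction}\label{sec:intro}

A message is covert if an adversary who observes the channel cannot tell that
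it is being sent. Over many memoryless channels, the length of such a message
grows at most as the square root of the blocklength~\cite{Bash}. The constant
in this law was found for discrete channels by Wang, Wornell, and
Zheng~\cite{WWZ} and by Bloch~\cite{Bloch}, and no secret key is needed when the
receiver's channel is suitably better than the adversary's~\cite{Che,Bloch}.

Arumugam and Bloch~\cite{AB} studied the case in which the cover is ordinary
traffic rather than silence. The adversary decodes a common message, and the
covert message is carried by a few flipped symbols of the common codeword.
They obtained the square-root constant for binary inputs when the common rate
approaches the adversary's capacity. Their achievability proof draws an
independent covert codebook for each common message. It uses a random coding
exponent for the common message, two applications of Bernstein's inequality, an
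expurgation, and a change of reference measure through Pinsker's inequality;
several of these steps are imported from other works. Their converse expands
the divergence position by position and invokes a coding converse for
constant-composition codes.

Several later papers treat neighboring models. Kibloff, Perlaza, and
Wang~\cite{KPW} embed a covert message in a code that is given in advance.
Bounhar, Sarkiss, and Wigger~\cite{BSW} assign the two messages to different
transmitters and determine the tradeoff with the key length, using an analysis
modeled on~\cite{Bloch,AB}. Steinberg and Wigger~\cite{SW} broadcast two covert
messages with a key of unrestricted length, so that the codebook need not
provide resolvability by itself.

We prove the two theorems of~\cite{AB} using only the elementary inequalities of
probability and information theory. Three observations shorten the argument.
\begin{itemize}
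\item The cumulant generating function of the information density vanishes
when either its argument or the flip probability is zero. One mixed derivative
therefore determines it to first order. A negative argument then gives
reliability and a positive one gives resolvability, with no splitting into
typical and atypical sequences.
\item The covert codebook can be built first, around a single word. Its
permutations serve all common messages and have exactly the same divergence,
so that nothing is expurgated. The common message then requires only
Chebyshev's and Markov's inequalities.
\item In the converse, a covert codebook matters only through the mean numbers
of zeros and ones that it flips. One identity bounds the message length on both
sides by linear functions of this pair, and convexity bounds its norm.
\end{itemize}
The random flips, the covert decoder, and the outline of the converse come
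from~\cite{AB,Bloch}. Threshold decoding with a Chernoff bound goes back to
Shannon~\cite{Shannon}, and exponential bounds for covert codes were studied
in~\cite{TBT}. The resolvability inequality~\eqref{eq:cover} is
Hayashi's~\cite{Hayashi06,Hayashi11}; see also~\cite{HK}. The cross term
in~\eqref{eq:split} was averaged over the codebook, for Gaussian channels,
in~\cite{Yu}, and the convexity step of the converse follows~\cite{WWZ}. All of
these steps are derived below.

Our statements differ in two respects from Theorems~1 and~2 in the arXiv
version of~\cite{AB}. First, the maximum that defines the throughput is printed
there over all values of a parameter $\gamma$, whereas we take it over the
values at which the receiver is at least as strong as the adversary. We prove
that the printed value is achieved whenever its maximizer has this property,
and that it cannot be achieved otherwise. Second, the converse is printed for
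every common message, whereas we allow a vanishing fraction of exceptions.
Examples~\ref{ex:max} and~\ref{ex:every} show that the unqualified statements
are false.

Sections~\ref{sec:notation} and~\ref{sec:model} fix the notation and the model.
Section~\ref{sec:prelim} states the only lemma, whose proof is in the appendix.
Section~\ref{sec:main} contains the two theorems and their proofs.

\section{Notation}\label{sec:notation}

Logarithms are natural. Boldface letters are sequences of length $n$, and
$\wt(\x)$ is the number of ones in $\x$. We write $\mathbb{H}$, $\I$, and
$\mathbb{D}$ for entropy, mutual information, and relative entropy,
$\mathbb{H}_b$ for the binary entropy function, and
$\chi_2(P\|Q)\triangleq\sum_z(P(z)-Q(z))^2/Q(z)$. For $u,v\in\mathbb{R}^2$, we
set $u\cdot v\triangleq u_0v_0+u_1v_1$. Unless stated otherwise, limits are taken
as $n\to\infty$, and $f\sim g$ means $f/g\to1$. Constants implied by
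$\mathcal{O}(\cdot)$ do not depend on $n$.

\section{Channel model}\label{sec:model}

The model is that of~\cite{AB}. Alice's input $X\in\{0,1\}$ passes through a
memoryless channel $W_{YZ|X}$ with finite output alphabets. Bob observes $Y$
and Willie observes $Z$. Let $P_a\triangleq W_{Y|X}(\cdot|a)$ and
$Q_a\triangleq W_{Z|X}(\cdot|a)$. We assume that $P_0,P_1$ have the same
support, that $Q_0,Q_1$ have the same support, and that $Q_0\neq Q_1$. After
unused outputs are deleted, all four distributions are positive.

Let $I(t)$ be the value of $\I(X;Z)$ when $\P(X=1)=t$. This function is
strictly concave and vanishes at $0$ and $1$, so it has a unique maximizer
$\lambda^*\in(0,1)$. Let $\Lambda$ be the corresponding input distribution and
$C\triangleq I(\lambda^*)>0$. We also assume that $\I(\Lambda,W_{Y|X})\geq C$,
where the left side is $\I(X;Y)$ under the input $\Lambda$. In particular,
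$P_0\neq P_1$.

A code consists of codewords $\x_{ij}$, for $0\leq i\leq M_1$ and
$1\leq j\leq M_2$, and of two decoders. Alice sends $\x_{W_1W_2}$; she has
neither a key nor private randomness. The common message $W_2$ is uniform.
Under hypothesis $H_0$, we have $W_1=0$, and $\x_{0W_2}$ is called an innocent
codeword. Under $H_1$, the covert message $W_1$ is uniform on
$\{1,\dots,M_1\}$ and independent of $W_2$. Bob, who is not told the
hypothesis, outputs $(\widehat W_1,\widehat W_2)$, and Willie outputs
$\widetilde W_2$. Set
\begin{align}
P_{e,j}^{(1)}&\triangleq\sum_{h=0}^1
 \P\bigl((\widehat W_1,\widehat W_2)\neq(W_1,j)\,\big|\,H_h,W_2=j\bigr),&
P_{e,j}^{(2)}&\triangleq\sum_{h=0}^1
 \P\bigl(\widetilde W_2\neq j\,\big|\,H_h,W_2=j\bigr),
\end{align}
and let $P_e^{(1)},P_e^{(2)}$ be their averages over $j$.\footnote{For each $h$
and $j$, the metric of~\cite{AB} adds the probability $t$ that $\widehat W_2$
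is wrong to the probability $t'$ that $\widehat W_1$ is wrong given that
$\widehat W_2$ is right. The pair is wrong with probability $t+t'-tt'$, which
lies between $(t+t')/2$ and $t+t'$. The two metrics thus vanish together.}
Given $W_2=j$, covertness is measured by
\begin{align}
\delta_j\triangleq\D{\Qh_j}{\Qb_j},\qquad
\Qh_j\triangleq\frac1{M_1}\sum_{i=1}^{M_1}\Wz(\cdot|\x_{ij}),\qquad
\Qb_j\triangleq\Wz(\cdot|\x_{0j}).
\end{align}
We study the throughput $\log M_1/\sqrt{n\delta_j}$ of sequences of codes that
satisfy
\begin{align}
\frac{\log M_2}{n}\to C,\qquad P_e^{(1)}\to0,\qquad P_e^{(2)}\to0,\qquad
\max_j\delta_j\to0.\label{eq:goal}
\end{align}

\section{Preliminaries}\label{sec:prelim}

The effect of flipping a symbol $a\in\{0,1\}$ is described by the positive
numbers
\begin{align}
p_a\triangleq\D{P_{1-a}}{P_a},\qquad q_a\triangleq\D{Q_{1-a}}{Q_a},\qquad
c_a\triangleq\chi_2(Q_{1-a}\|Q_a).
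\end{align}
Let $p\triangleq(p_0,p_1)$ and $q\triangleq(q_0,q_1)$, and equip $\mathbb{R}^2$
with the norm
\begin{align}
\|u\|^2\triangleq\frac{c_0u_0^2}{2(1-\lambda^*)}+\frac{c_1u_1^2}{2\lambda^*}.
\end{align}

For an input distribution $\Pi$ on $\{0,1\}^n$ and a channel
$V\in\{W_{Y|X},W_{Z|X}\}$, the information density is
\begin{align}
\imath(\x,\y)\triangleq
\log\frac{V^{\otimes n}(\y|\x)}{\sum_{\x'}\Pi(\x')V^{\otimes n}(\y|\x')}.
\end{align}
If $\X$ has distribution $\Pi$, then this definition and Markov's inequality
give, for \emph{every} $\y$ and every $\tau$,
\begin{align}
\E\,e^{\imath(\X,\y)}=1,\qquad
\P\bigl(\imath(\X,\y)\geq\tau\bigr)\leq e^{-\tau}.\label{eq:unit}
\end{align}
These relations control the codewords that are not transmitted, whatever the
distribution of the output. The next lemma controls the transmitted one.

\begin{lemma}\label{lem:taylor}
Let $V_0\neq V_1$ be positive distributions on a finite set. For
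$\mu\in[0,1]$, let $V_\mu\triangleq(1-\mu)V_0+\mu V_1$ and
\begin{align}
d(\mu)\triangleq\D{V_\mu}{V_0},\qquad
\psi(\mu,s)\triangleq\log\sum_y
\frac{(1-\mu)V_0(y)^{1+s}+\mu V_1(y)^{1+s}}{V_\mu(y)^s}.
\end{align}
As $(\mu,s)\to(0,0)$,
\begin{align}
d(\mu)=\frac{\mu^2}{2}\chi_2(V_1\|V_0)\bigl(1+\mathcal{O}(\mu)\bigr),\qquad
\psi(\mu,s)=\mu s\bigl(\D{V_1}{V_0}+\mathcal{O}(\mu+|s|)\bigr).
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:taylor}. The function $\psi(\mu,\cdot)$ is the
cumulant generating function of the information density of one symbol that is
flipped with probability $\mu$. We write $d_a$ for the function $d$ of the pair
$(V_0,V_1)=(Q_a,Q_{1-a})$.

\section{Main result}\label{sec:main}

Every nonzero vector with nonnegative entries is a positive multiple of
$u_\gamma\triangleq(1-\lambda^*,\lambda^*\gamma)$ for some $\gamma\geq0$, or of
$u_\infty\triangleq(0,1)$. Define
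\begin{align}
F(\gamma)\triangleq\frac{p\cdot u_\gamma}{\|u_\gamma\|},\qquad
G(\gamma)\triangleq\frac{q\cdot u_\gamma}{\|u_\gamma\|},\qquad
\Gamma\triangleq\{\gamma\in[0,\infty]:F(\gamma)\geq G(\gamma)\}.
\end{align}
For finite $\gamma$, these are the expressions of~\cite{AB}: we have
\begin{align}
F(\gamma)=\sqrt2\,
\frac{(1-\lambda^*)\D{P_1}{P_0}+\lambda^*\gamma\,\D{P_0}{P_1}}
{\sqrt{(1-\lambda^*)\chi_2(Q_1\|Q_0)+\lambda^*\gamma^2\chi_2(Q_0\|Q_1)}},
\end{align}
and $G$ has $Q$ in place of $P$ in the numerator. The set $\Gamma$ is compact in
$[0,\infty]$. By the Cauchy--Schwarz inequality, $F$ has the unique maximizer
$\gamma^*\triangleq p_1c_0/(p_0c_1)$ on $[0,\infty]$.

\begin{theorem}[Achievability]\label{thm:ach}
For the model of Section~\ref{sec:model}, suppose that $F(\gamma')>G(\gamma')$
for some $\gamma'\geq0$. Then, for every $\gamma\in\Gamma$, there are codes that
satisfy~\eqref{eq:goal}, for which $\delta_j$ is the same for all $j$ and
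\begin{align}
\lim_{n\to\infty}\frac{\log M_1}{\sqrt{n\delta_j}}=F(\gamma).\label{eq:ach}
\end{align}
In particular, the throughput $\max_{\gamma\in\Gamma}F(\gamma)$ is achieved. It
equals $\max_{\gamma\geq0}F(\gamma)$ if and only if $\gamma^*\in\Gamma$.
\end{theorem}

\begin{proof}
We construct a covert codebook around one word, and then attach a permuted
copy of it to every innocent codeword. Throughout, $n$ is large.

\paragraph{Random code generation}
Let $k=k_n$ be any sequence with $k/\log n\to\infty$ and $k/\sqrt n\to0$; it
sets the order of the number of flips. By hypothesis, some positive multiple
$v$ of $u_{\gamma'}$ satisfies $(p-q)\cdot v=3$. Set
\begin{align}
\epsilon\triangleq\Bigl(\frac{\log n}{k}\Bigr)^{1/4},\qquad
m\triangleq k(u_\gamma+\epsilon v),\qquad
\tau\triangleq p\cdot m-\epsilon k,\qquad
M_1\triangleq\lceil e^{\tau-\epsilon k}\rceil.\label{eq:param}
\end{align}
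Then $\epsilon\to0$, and $\eta\triangleq e^{-\epsilon^3k/2}=n^{-1/(2\epsilon)}$
vanishes faster than any power of $n$. Since $\gamma\in\Gamma$, we have
$(p-q)\cdot m\geq3\epsilon k$, so that
\begin{align}
\log M_1\geq q\cdot m+\epsilon k,\qquad M_1e^{-\tau}\leq2\eta,\qquad
M_1^{-1/2}\leq\eta.\label{eq:size}
\end{align}

Fix a word $\xb$ with $n_1\triangleq\lfloor(n+1)\lambda^*\rfloor$ ones and
$n_0\triangleq n-n_1$ zeros. Let $\Pi$ be the distribution obtained by flipping
each symbol $a$ of $\xb$ independently with probability $m_a/n_a$, and draw
$\X_1,\dots,\X_{M_1}$ independently from $\Pi$. Let $\imath_Y$ and $\imath_Z$
be the information densities of $\Pi$ for the two channels, and let $\Y$ and
$\Z$ be the outputs when $\X_1$ is sent.

Put $s\triangleq\epsilon^2\geq n^{-1/4}$. The flip probabilities are
$\mathcal{O}(k/n)=\mathcal{O}(s)$. Summing the expansion of $\psi$ in
Lemma~\ref{lem:taylor} over the $n$ independent positions gives
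\begin{align}
\log\E\,e^{-s\imath_Y(\X_1,\Y)}=-s\,p\cdot m+\mathcal{O}(s^2k),\qquad
\log\E\,e^{s\imath_Z(\X_1,\Z)}=s\,q\cdot m+\mathcal{O}(s^2k).
\end{align}
Hence, by~\eqref{eq:param} and~\eqref{eq:size},
\begin{align}
\max\Bigl\{e^{s\tau}\,\E\,e^{-s\imath_Y(\X_1,\Y)},\;
M_1^{-s}\,\E\,e^{s\imath_Z(\X_1,\Z)}\Bigr\}
\leq e^{-\epsilon^3k+\mathcal{O}(\epsilon^4k)}\leq\eta.\label{eq:key}
\end{align}

\paragraph{Channel reliability analysis}
Given $\y$, the covert decoder outputs $i$ if it is the only index with
$\imath_Y(\X_i,\y)\geq\tau$, and outputs $0$ if there is no such unique index.
Let $\zeta$ be the sum of its error probabilities when $\xb$ is sent and when a
uniformly chosen $\X_i$ is sent. In both cases, a codeword that was not sent is
independent of the output, and by~\eqref{eq:unit} it reaches the threshold with
probability at most $e^{-\tau}$. A transmitted $\X_i$ misses the threshold with
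probability at most $\eta$, by Markov's inequality and~\eqref{eq:key}.
Therefore,
\begin{align}
\E\,\zeta\leq2M_1e^{-\tau}+\eta\leq5\eta.\label{eq:rel}
\end{align}

\paragraph{Channel resolvability analysis}
Let $\Qb$, $Q_\Pi$, and $\Qh$ be Willie's output distributions when the input
is $\xb$, is drawn from $\Pi$, and is uniform over the codebook, respectively.
Then
\begin{align}
\delta\triangleq\D{\Qh}{\Qb}=\D{\Qh}{Q_\Pi}+\frac1{M_1}\sum_{i=1}^{M_1}g(\X_i),
\qquad g(\x)\triangleq\sum_{\z}\Wz(\z|\x)\log\frac{Q_\Pi(\z)}{\Qb(\z)}.
\label{eq:split}
\end{align}
By the symmetry of the codewords, the first term satisfies
\begin{align}
\E\,\D{\Qh}{Q_\Pi}
=\E\log\Bigl(\frac1{M_1}\sum_{i=1}^{M_1}e^{\imath_Z(\X_i,\Z)}\Bigr)
\stackrel{(a)}{\leq}\E\log\Bigl(1+\frac{e^{\imath_Z(\X_1,\Z)}}{M_1}\Bigr)
\stackrel{(b)}{\leq}\frac{\eta}{s}.\label{eq:cover}
\end{align}
Step $(a)$ is Jensen's inequality given $(\X_1,\Z)$, with~\eqref{eq:unit}
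applied to each $i\neq1$. Step $(b)$ uses~\eqref{eq:key} and
$s\log(1+t)\leq\log(1+t^s)\leq t^s$, valid for $t\geq0$ and $0<s\leq1$.

The second term in~\eqref{eq:split} is an average of $M_1$ independent
variables. They are $\mathcal{O}(n)$ in absolute value, because $Q_0$ and $Q_1$
are positive. By Lemma~\ref{lem:taylor}, their common mean is
\begin{align}
\Delta\triangleq\D{Q_\Pi}{\Qb}=\sum_{a=0}^1n_a\,d_a(m_a/n_a)
\sim\frac{k^2\|u_\gamma\|^2}{n}.\label{eq:Delta}
\end{align}
The standard deviation of the average is $\mathcal{O}(nM_1^{-1/2})$, so that
\begin{align}
\E\,|\delta-\Delta|\leq\eta/s+\mathcal{O}(n\eta)=o(\Delta).\label{eq:res}
\end{align}

\paragraph{Identification of a specific code}
Let $\theta$ be the fraction of the $\X_i$ that differ from $\xb$ in more than
$\sqrt n$ positions. Markov's inequality gives
$\E\,\theta\leq(m_0+m_1)/\sqrt n\to0$. With~\eqref{eq:rel} and~\eqref{eq:res},
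this shows that $\zeta+|\delta/\Delta-1|+\theta$ has vanishing mean. Fix a
codebook for which this sum is at most its mean. Then
\begin{align}
\zeta\to0,\qquad\theta\to0,\qquad
\delta\sim\frac{k^2\|u_\gamma\|^2}{n}\to0,\qquad
\log M_1\sim k\,p\cdot u_\gamma.\label{eq:inner}
\end{align}

\paragraph{Transmission of the common message}
Let $\mathcal{T}$ be the set of words of weight $n_1$. For each word of
$\mathcal{T}$, fix a permutation of the positions that maps $\xb$ to it, and
apply this permutation to the covert codebook and its decoder. Since the
channel is memoryless, $\zeta$, $\theta$, and $\delta$ are unchanged. Now draw
$M_2\triangleq\lceil e^{nC-2n^{2/3}}\rceil$ innocent codewords $\X_{0j}$
independently and uniformly from $\mathcal{T}$, and give each its copy of the
covert codebook. For every outcome and every $j$, we have $\delta_j=\delta$, so
that~\eqref{eq:ach} follows from~\eqref{eq:inner}.

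It remains to decode $W_2$. Let $V$ be the channel to either receiver, and let
$\sigma$ be the information density of $\Lambda^{\otimes n}$ for $V$. The
receiver looks for a unique $j$ with $\sigma(\X_{0j},\y)\geq nC-n^{2/3}$.
Suppose that $W_2=j$, under either hypothesis.
\begin{itemize}
\item For $j'\neq j$, the word $\X_{0j'}$ is independent of the output. Its
distribution is pointwise at most $(n+1)\Lambda^{\otimes n}$, because $n_1$ is
a most likely weight under $\Lambda^{\otimes n}$. By~\eqref{eq:unit}, some
$j'\neq j$ reaches the threshold with probability at most
$M_2(n+1)e^{-nC+n^{2/3}}\to0$.
\item Except with probability at most $\theta$, the transmitted word differs
from $\X_{0j}$ in at most $\sqrt n$ positions. Given two such words, the score
of $j$ is a sum of $n$ independent bounded terms, with mean
$n\I(\Lambda,V)+\mathcal{O}(\sqrt n)\geq nC-\mathcal{O}(\sqrt n)$. By
Chebyshev's inequality, it misses the threshold with probability
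$\mathcal{O}(n^{-1/3})$.
\end{itemize}
Bob then runs the covert decoder attached to $\widehat W_2$, which adds at most
$\zeta$ to $P_e^{(1)}$. The mean of $P_e^{(1)}+P_e^{(2)}$ thus vanishes, and
some choice of the innocent codewords satisfies~\eqref{eq:goal}.
\end{proof}

\begin{theorem}[Converse]\label{thm:con}
For the model of Section~\ref{sec:model}, consider codes with $M_1\geq2$ that
satisfy~\eqref{eq:goal}. Then $\Gamma$ is not empty, and there are sets
$\mathcal{J}_n$ of common messages, with $|\mathcal{J}_n|/M_2\to1$, such that
for every choice of $j=j_n\in\mathcal{J}_n$,
\begin{align}
\limsup_{n\to\infty}\frac{\log M_1}{\sqrt{n\delta_j}}
\leq\max_{\gamma\in\Gamma}F(\gamma)\leq F(\gamma^*).\label{eq:con}
\end{align}
If the throughput tends to $F(\gamma^*)$ for such a choice, then
\begin{align}
\lim_{n\to\infty}\frac{\log M_1}{\sqrt{n\delta_j}}\geq G(\gamma^*).
\label{eq:con2}
\end{align}
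If $P_{e,j}^{(1)}\to0$ and $\wt(\x_{0j})/n\to\lambda^*$ uniformly in $j$, then
$\mathcal{J}_n$ can be taken to contain every common message.
\end{theorem}

\begin{proof}
We first locate the weights of the innocent codewords. Work under $H_0$ and let
$T\triangleq\wt(\x_{0W_2})/n$. Given $T=t$, the probabilities of a one at the
$n$ input positions have average $t$, so that $\I(W_2;\Z|T=t)\leq nI(t)$ by
memorylessness and concavity. Fano's inequality then gives
\begin{align}
nC-o(n)\leq\I(W_2;\Z)\leq\mathbb{H}(T)+\I(W_2;\Z|T)\leq\log(n+1)+n\,\E\,I(T).
\end{align}
Since $I$ is continuous and attains its maximum $C$ only at $\lambda^*$, it
follows that $\E|T-\lambda^*|\to0$. Hence the average $\bar r$ of the numbers
\begin{align}
r_j\triangleq P_{e,j}^{(1)}+\bigl|\wt(\x_{0j})/n-\lambda^*\bigr|
\end{align}
vanishes. By Markov's inequality,
$\mathcal{J}_n\triangleq\{j:r_j\leq\sqrt{\bar r}\}$ omits at most a fraction
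$\sqrt{\bar r}$ of the messages. The rest of the proof applies to any sequence
$j=j_n$ with $r_j\to0$, which also gives the last assertion of the theorem.

Condition on $H_1$ and $W_2=j$. Let $n_a$ be the number of symbols $a$ in
$\x_{0j}$, let $m_a$ be the expected number of them that are flipped in
$\x_{W_1j}$, and let $m\triangleq(m_0,m_1)$. Relative entropy is additive over
product distributions, so that
\begin{align}
\I(W_1;\Z)+\delta_j
=\frac1{M_1}\sum_{i=1}^{M_1}\D{\Wz(\cdot|\x_{ij})}{\Qb_j}=q\cdot m.
\end{align}
The same identity for Bob gives $\I(W_1;\Y)\leq p\cdot m$. Moreover,
$\I(W_1;\Z)\leq\log M_1$, while Fano's inequality gives
$\I(W_1;\Y)\geq(1-r_j)\log M_1-\mathbb{H}_b(r_j)$ once $r_j\leq1/2$. As
$M_1\geq2$, we obtain
\begin{align}
q\cdot m-\delta_j\leq\log M_1\leq(1+o(1))\,p\cdot m.\label{eq:sandwich}
\end{align}
In particular, $\|m\|$ is bounded away from zero for large $n$.

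Because $\Qb_j$ is a product distribution, $\delta_j$ is at least the sum of
the divergences between the marginals of $\Qh_j$ and $\Qb_j$. By the convexity
of $d_a$, this sum is at least $\sum_an_a\,d_a(m_a/n_a)$. Each $d_a$ is
continuous on $[0,1]$ and vanishes only at $0$, so $\delta_j\to0$ forces
$m_a/n_a\to0$. Lemma~\ref{lem:taylor} and $n_1/n\to\lambda^*$ now give
\begin{align}
n\delta_j\geq(1-o(1))\,\|m\|^2.\label{eq:norm}
\end{align}

Pass to a subsequence along which the throughput tends to its upper limit and
$m/\|m\|$ converges. The latter limit is $u_\gamma/\|u_\gamma\|$ for some
$\gamma\in[0,\infty]$. Dividing~\eqref{eq:sandwich} by $\|m\|$ yields
$G(\gamma)\leq F(\gamma)$, that is, $\gamma\in\Gamma$. By~\eqref{eq:sandwich}
and~\eqref{eq:norm}, the upper limit of the throughput is at most $F(\gamma)$.
This proves~\eqref{eq:con}. If the throughput tends to $F(\gamma^*)$, then
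$\gamma=\gamma^*$ by uniqueness of the maximizer. Hence
$F(\gamma^*)\geq G(\gamma^*)$, which is~\eqref{eq:con2}.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:ach}, the optimal throughput is
therefore $\max_{\gamma\in\Gamma}F(\gamma)$.

\begin{remark}
If $p_0>q_0$ and $p_1>q_1$, then $\Gamma=[0,\infty]$ and the optimal throughput
is
\begin{align}
F(\gamma^*)=\sqrt{\frac{2(1-\lambda^*)p_0^2}{c_0}+\frac{2\lambda^*p_1^2}{c_1}}.
\end{align}
If also $p_0=p_1$ and $c_0=c_1$, as for binary symmetric channels, this is the
point-to-point constant $p_0\sqrt{2/c_0}$ of~\cite{Bloch}.
\end{remark}

The next two examples justify the qualifications announced in
Section~\ref{sec:intro}.

\begin{example}[The maximum must be restricted to $\Gamma$]\label{ex:max}
Let $P_0=(\frac12,\frac12)$ and $P_1=(\frac14,\frac34)$, so that
$p_0\approx0.131<p_1\approx0.144$. Let Willie's channel be a binary symmetric
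channel with crossover probability $\rho\in(0,\frac12)$, whose output is erased
with probability $1-\kappa$. Then $\lambda^*=\frac12$, $c_0=c_1$,
$C\leq\kappa\log2$, and $q_0=q_1=\kappa(1-2\rho)\log\frac{1-\rho}{\rho}$. Take
$\kappa>0$ so small that $\kappa\log2\leq\I(\Lambda,W_{Y|X})$. As $\rho$
varies, $q_0$ takes every positive value, so we can arrange that
\begin{align}
\frac{p_0^2+p_1^2}{p_0+p_1}<q_0=q_1<p_1.
\end{align}
The right inequality gives $F(\gamma)>G(\gamma)$ for large $\gamma$, so all the
hypotheses of Theorem~\ref{thm:ach} hold. The left one gives
$\gamma^*\notin\Gamma$, because $u_{\gamma^*}$ is proportional to $p$. By
Theorem~\ref{thm:con}, the throughput $\max_{\gamma\geq0}F(\gamma)$ cannot be
achieved for all common messages.
\end{example}

\begin{example}[The converse must allow exceptions]\label{ex:every}
In the codes of Theorem~\ref{thm:ach}, replace $\x_{i1}$ by $\x_{01}$ for every
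$i$, and keep the decoders. The average error probabilities change by
$\mathcal{O}(1/M_2)$, so~\eqref{eq:goal} still holds. Now $\delta_1=0$ while
$\log M_1\to\infty$, so no finite bound on the throughput holds for $j=1$.
\end{example}

\appendices
\section{Proof of Lemma~\ref{lem:taylor}}\label{app:taylor}

Since $V_0$ and $V_1$ are positive, the formulas for $d$ and $\psi$ define
smooth functions in a neighborhood of the origin, including small negative
$\mu$. Apply $(1+t)\log(1+t)=t+t^2/2+\mathcal{O}(|t|^3)$ with
$t=\mu(V_1(y)/V_0(y)-1)$ and average over $V_0$. The linear terms sum to zero,
which gives the expansion of $d$.

Next, $\psi(0,s)=\psi(\mu,0)=0$, and
\begin{align}
\partial_s\psi(\mu,0)=(1-\mu)\D{V_0}{V_\mu}+\mu\,\D{V_1}{V_\mu}
=\mu\,\D{V_1}{V_0}-d(\mu).
\end{align}
As $d'(0)=0$, we have $\partial_\mu\partial_s\psi(0,0)=\D{V_1}{V_0}$.
Therefore,
\begin{align}
\psi(\mu,s)=\int_0^\mu\!\!\int_0^s\partial_\mu\partial_s\psi(\mu',s')\,
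\mathrm{d}s'\,\mathrm{d}\mu'
=\mu s\bigl(\D{V_1}{V_0}+\mathcal{O}(\mu+|s|)\bigr).
\end{align}

\end{document}
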